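# Generable Set Expansion at a Dimension-Free Rate: from Verifier Queries to Valid Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generable set expansion, introduced by De Santi et al., uses verifier feedback to grow a generative model from a small seed toward the whole valid design space. Its existing theory assumes a smooth validity score and a model that tracks a certified set. We study the cost of the task when the valid set is an arbitrary unknown convex body in $\mathbb R^d$ and the generator may give up $\delta$ nats of entropy per dimension. After $N$ verifier queries, the minimax error, which includes the probability of an invalid sample, lies between $cN^{-36\delta}$ and $N^{-c\delta/\log^2(1/\delta)}$, for all $d^{C\log d/\delta}\le N\le e^{d/100}$. The exponent thus depends on the diversity given up and not on the dimension, although learning the body itself requires $2^{\Omega(\sqrt d)}$ queries. We also give a quasi-polynomial-time algorithm, and show that generators that never produce invalid samples require $e^{\Omega(d)}$ queries. The main tool is a new inverse theorem for the Ornstein–Uhlenbeck semigroup.

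| Goal, for a convex valid set | Error after $N$ observations | Source |
|---|---|---|
| Recover the set from uniform samples | $O_d(N^{-2/(d+1)})$ | classical, see [3] |
| Lose $\delta$ nats per dimension, in time $\mathrm{poly}(N)$ | $\le N^{-c\delta/\log d}$ | Theorem 4.2 |
| Lose $\delta$ nats per dimension | $\le N^{-c\delta/\log^2(1/\delta)}$ | Theorem 4.1 |
| Lose $\delta$ nats per dimension, any algorithm | $\ge cN^{-36\delta}$ | Theorem 4.3 |

*Table 1. In the last three rows, $N$ counts verifier queries and lies in the range above.*

## 1 Introduction

A generative model used for discovery should produce valid designs far outside its training data. De Santi et al. [1] formalize this goal through the *generable set*, the region where a model has non-negligible density. Their method, ActFlow, enlarges this set using a black-box verifier.

**A Core Limitation of Existing Guarantees.** The analysis in [1] follows safe exploration [10]. It certifies valid points using a Lipschitz validity score of bounded RKHS norm, and it assumes that the model places its mass on or near those points. This leaves open whether a broad and valid generator can be learned when certification is too expensive. High-dimensional convex sets already pose this problem. Learning one takes $2^{\Omega(\sqrt d)}$ queries [2], and the classical error exponent vanishes like $1/d$. We therefore ask:

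> *How fast can invalid samples disappear, as a function of the verifier budget, if the generator must remain nearly as diverse as the valid set?*

**Our contributions.**

- We determine the minimax exponent for convex valid sets up to a factor $O(\log^2(1/\delta))$. Neither bound on the exponent depends on the dimension.
- We give a quasi-polynomial-time algorithm whose output is a polynomial map of random noise.
- We prove that a broad generator trained with fewer than $e^{d/100}$ queries must sometimes produce invalid samples.
- We show that a small family of linear tests detects every bounded function whose Gaussian smoothing is large on a rare set. This result does not use convexity.

## 2 From Learning the Valid Set to Generating Inside It

Let $B$ be the Euclidean unit ball. Let $\mathcal K_d$ be the class of convex bodies $K$ with $B\subseteq K\subseteq2^dB$. Here $K$ is the valid design space and $B$ is a known valid seed, which may occupy only a $2^{-d^2}$ fraction of $K$.

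A learner makes at most $N$ adaptive, possibly randomized queries to the verifier $\mathbf 1_K$. It then outputs a probability density $p$. The verifier is unavailable at sampling time.

> **Definition 1 (Expansion Error).**
> $$\mathrm{err}_\delta(p,K)=1-\int_K\min\Big\{p(x),\frac{e^{\delta d}}{\mathrm{Vol}(K)}\Big\}\,dx,\qquad \mathcal E_{d,\delta}(N)=\inf_{\text{learners}}\ \sup_{K\in\mathcal K_d}\mathbb E\,\mathrm{err}_\delta(p,K).$$

The error counts invalid mass, and also valid mass exceeding $e^{\delta d}$ times the uniform density. The second part prevents the learner from staying on the seed. At $\delta=0$, the error is the total variation distance from the uniform distribution on $K$.

Let $\Omega^\tau=\{p\ge\tau\}$ be the generable set of [1], with $\tau=1/(4\mathrm{Vol}(K))$. The set $K\setminus\Omega^\tau$ has mass at most $1/4$. Hence $\mathrm{err}_\delta(p,K)\le\varepsilon\le1/4$ implies
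$$p(K)\ge1-\varepsilon,\qquad \mathrm{Vol}(\Omega^\tau\cap K)\ge\tfrac12\mathrm{Vol}(e^{-\delta}K).$$
Up to a factor of two, the valid generable set is as large as a copy of $K$ shrunk by $e^{-\delta}$ in every direction.

**Notation.** The letters $c,C$ denote positive universal constants. Throughout, $d\ge C$ and $1/d\le\delta\le1/100$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and $\Phi$ for the standard normal distribution function. The Ornstein–Uhlenbeck (OU) kernel is $P_t(x,\cdot)=\mathcal N(e^{-t}x,(1-e^{-2t})I)$. All functions are measurable.

## 3 Algorithm: Expansion via a Smoothed Triangular Map

**High-level Algorithm Summary.** Let $F$ be the Knothe–Rosenblatt map [4, 5] from $\gamma$ to the uniform distribution on $K$. It is an exact autoregressive generator, but it is as hard to learn as $K$. We instead learn
$$H=P_{3t}F,\qquad t=\delta/16 .$$
Averaging keeps the values of $H$ inside $K$, by convexity. It loses little entropy, by concavity of the log-determinant on triangular matrices with positive diagonal.

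> **Algorithm 1.**
> 1. Using the verifier, change coordinates affinely so that $B\subseteq K\subseteq d^2B$.
> 2. Draw nearly uniform points $X_1,\dots,X_n$ in $K$ by random walks.
> 3. Estimate $G_i=F^{-1}(X_i)$ by sampling slices of $K$, and draw $G_i'\sim P_t(G_i,\cdot)$.
> 4. From the pairs $(G_i',X_i)$, compute an estimate $\widehat H$ of $H$.
> 5. Return the law of $(1-\delta/4)\widehat H(G)+(\delta/8)W$, mapped back to the original coordinates. Here $G\sim\gamma$, and $W$ is independent and uniform on $B$.

**Model update.** Step 4 has two versions. Truncating the Hermite expansion is efficient. However, it reduces rare errors only by raising the degree, and each additional degree costs a factor of about $d$. The second version fits a bounded function to the data on a special family of tests. It removes the dimension from the exponent.

## 4 Statistical Guarantees for Generable Set Expansion

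> **Theorem 4.1 (Dimension-free scaling law).** For $d^{C\log d/\delta}\le N\le e^{d/100}$,
> $$cN^{-36\delta}\ \le\ \mathcal E_{d,\delta}(N)\ \le\ N^{-c\delta/\log^2(1/\delta)} .$$
> More precisely, for every $\varepsilon\in(0,1)$, Algorithm 1 attains expected error $\varepsilon$ with at most
> $$d^{\,C\log d/\delta}\;(1/\varepsilon)^{C\log^2(1/\delta)/\delta}\tag{1}$$
> verifier queries.

This theorem bounds queries only. The Hermite version also bounds computation.

> **Theorem 4.2 (Quasi-polynomial time).** Expected error $\varepsilon$ is attainable with $d^{\,C\log(d/\varepsilon)/\delta}$ queries and arithmetic operations. The map $\widehat H$ is a polynomial of degree $O(\log(d/\varepsilon)/\delta)$.

The lower bound in Theorem 4.1 follows from a statement about invalid mass alone.

> **Theorem 4.3 (Invalid samples are unavoidable).** Let $1\le N\le e^{d/100}$. Suppose an $N$-query learner has $\mathbb E\,\mathrm{err}_\delta(p,K)\le1/4$ for every $K\in\mathcal K_d$. Then $\mathbb E\,p(\mathbb R^d\setminus K)\ge cN^{-36\delta}$ for some $K\in\mathcal K_d$.

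In particular, a learner that generates only points known to be valid needs more than $e^{d/100}$ queries to reach error $1/4$. For fixed $\delta$, tolerating inverse-polynomial invalid mass lowers this to $d^{O(\log d)}$. Taking $\delta=O(1/d)$ shows that the error cannot tend to zero at subexponential cost if only a constant number of nats may be lost in total.

**From rare errors to linear tests.** The upper bound rests on the following result.

> **Theorem 4.4 (Inverse theorem for OU smoothing).** Let $1/(16d)\le t\le1/16$, $r\ge\log d$ and $\eta=d^{-5}$. There is a finite family $\mathcal T$ of functions $\psi:\mathbb R^d\to[0,e^{Cr/t}]$ with
> $$\log|\mathcal T|\le\exp\Big(\frac Ct\big(r\log^2(1/t)+\log^2d\big)\Big)$$
> such that, for every $h:\mathbb R^d\to[-1,1]$,
> $$\gamma\{P_{2t}h\ge\eta\}\ge e^{-r}\quad\Longrightarrow\quad\max_{\psi\in\mathcal T}\int h\psi\,d\gamma\ge\eta/32 .$$

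Hermite truncation would put $r\log d$ in the exponent. Theorem 4.4 separates $r$ from $d$.

The proof constructs a Markov chain that remains where a smoothed version of $h$ is large. We describe an approximation to its law one step at a time, starting from a single point. Each step requires knowing the smoothed function only under a law that has already been described. Under any such law, smoothing is close to an operator of small rank, so each step has a short description. The final law supplies the test.

**From convex to non-convex design spaces.** As in [1], the guarantees transfer through a fixed representation.

> **Corollary 4.5.** Let $\phi$ be a known $C^1$ diffeomorphism of $\mathbb R^d$ with $\phi(\Omega^\star)\in\mathcal K_d$. Suppose $|\det D\phi|$ varies by a factor of at most $e^{\delta d}$ on $\Omega^\star$. Then the budget (1) suffices for $\mathbb E\,\mathrm{err}_{2\delta}(p,\Omega^\star)\le\varepsilon$.

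Complete proofs are in Appendices A–D.

## 5 Related Work

**Verifier-guided generation.** The framework of [1] allows noisy feedback and non-convex sets under kernel and model-update assumptions, so its hypotheses and ours are incomparable. Hanneke et al. [11] use invalidity queries to compete with a given model class, at a cost governed by the complexity of that class. Here no model class is given, and the benchmark is the whole valid set. Validity and breadth have also been studied for discrete languages, both in the limit [12] and with finite samples [13].

**Learning convex sets.** Goyal and Rademacher [2] show that learning a convex body needs $2^{\Omega(\sqrt d)}$ samples or membership queries. Klivans, O'Donnell and Servedio [8] obtain complexity $2^{\widetilde\Theta(\sqrt d)}$ under a Gaussian distribution. These results concern the boundary of the set, which a generator can avoid. Our lower bound uses random halfspaces in the manner of Nazarov [15] and of [8].

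**Learning smooth functions in Gaussian space.** The estimator in Theorem 4.2 is the low-degree algorithm [7, 8]. Bizeul and Klartag [14] analyze it for Lipschitz functions and prove sharp $L^2$ entropy bounds. Theorem 4.4 instead fixes the accuracy and controls the measure of the exceptional set. To our knowledge, this theorem and the exponent in Theorem 4.1 are new.

**Origins of the techniques.** Averaging transport maps and using concavity of the determinant goes back to Knothe [4] and McCann [6]. Fitting on a finite family of tests is Yatracos's minimum-distance method [9]. Counting large eigenvalues through a trace and small-set expansion follows Arora, Barak and Steurer [16]. Counting objects through short adaptive descriptions is in the spirit of Kleitman and Winston [17].

## 6 Conclusion

For convex valid sets, the exponent at which invalid samples disappear is set by the entropy given up per dimension. Several limitations remain. The two exponents differ by a factor $O(\log^2(1/\delta))$. We do not know whether the initial quasi-polynomial cost is necessary, or whether the rate in Theorem 4.1 can be attained efficiently. Finally, the results assume an exact verifier, and the upper bounds concern Algorithm 1 rather than ActFlow.

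## Appendix A. A Warm-Up: Expansion in Quasi-Polynomial Time

We use the following standard fact [18–20]. Let $L\subset\mathbb R^k$ be a convex body given by a membership oracle, lying between known concentric balls of radii $R_0<R_1$. With $\mathrm{poly}(k,\log(R_1/R_0),1/\alpha)$ queries and operations, one can:

- sample within total variation distance $\alpha$ of the uniform distribution on $L$;
- find, with probability $1-\alpha$, an affine image $L'$ with $B\subseteq L'\subseteq Ck^{3/2}B$.

The error is affine invariant. We may therefore assume $B\subseteq K\subseteq d^2B$, at a cost of $\varepsilon/4$ in expected error.

### A.1 The Smoothed Generator

Let $X$ be uniform on the interior of $K$, and let $f_i(\cdot\mid x_{<i})$ be the conditional density of its $i$th coordinate. This density is positive and continuous on an open interval, and zero elsewhere. Define $F_i(g)$ recursively as the $\Phi(g_i)$-quantile of $f_i(\cdot\mid F_{<i}(g))$.

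Then $F$ pushes $\gamma$ to the uniform distribution. The function $F_i$ depends only on $g_1,\dots,g_i$ and is $C^1$ in $g_i$, with $\partial_iF_i=\Phi'(g_i)/f_i>0$. Since $\prod_if_i=1/\mathrm{Vol}(K)$,
$$\sum_i\log\partial_iF_i=\log\mathrm{Vol}(K)+\log\varphi,\tag{2}$$
where $\varphi$ is the density of $\gamma$.

**Lemma A.1 (Smoothing preserves validity and diversity).** For $a>0$, the map $P_aF$ takes values in $K$. It pushes $\gamma$ to a measure with density at most $e^{2ad}/\mathrm{Vol}(K)$.

*Proof.* The first claim follows from convexity. The map $P_aF$ is smooth and triangular. Integration by parts in the $i$th coordinate gives $\partial_iP_aF_i=e^{-a}P_a(\partial_iF_i)>0$, so $P_aF$ is injective. Jensen's inequality and (2) yield
$$\log\det D(P_aF)\ge-ad+\log\mathrm{Vol}(K)+P_a\log\varphi .$$
Moreover,
$$\log\varphi(g)-P_a\log\varphi(g)=\tfrac12(1-e^{-2a})(d-|g|^2)\le ad .$$
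The density at $P_aF(g)$ is $\varphi(g)/\det D(P_aF)(g)$, which proves the bound. ∎

The next lemma turns an approximation of $H=P_{3t}F$ into a generator.

**Lemma A.2 (From maps to generators).** The output of Algorithm 1 satisfies
$$\mathrm{err}_\delta(p,K)\le\gamma\{|\widehat H-H|>\delta^2/32\}.$$

*Proof.* Suppose $|\widehat H(g)-H(g)|\le\delta^2/32$. The ball of radius $\delta/8$ around $(1-\delta/4)\widehat H(g)$ lies in the ball of radius $(1+\delta/4)\delta/8$ around $(1-\delta/4)H(g)$. This larger ball lies in $(1-\delta/4)K+(\delta/4)B\subseteq K$.

The contribution of these $g$ to $p$ is therefore supported in $K$. It is at most $(1+\delta/4)^d$ times the density of $(1-\delta/4)H(G)$ convolved with the uniform distribution on a ball. By Lemma A.1, it is bounded by
$$(1+\delta/4)^d(1-\delta/4)^{-d}e^{3\delta d/8}/\mathrm{Vol}(K)\le e^{\delta d}/\mathrm{Vol}(K).\qquad∎$$

### A.2 Training Data from the Verifier

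Call $(G',X)$ an *ideal pair* if $X=F(G)$ and $G'\sim P_t(G,\cdot)$ for some $G\sim\gamma$. By reversibility, $G'\sim\gamma$ and $\mathbb E[X\mid G']=P_tF(G')$.

**Lemma A.3 (Simulating ideal pairs).** With $\mathrm{poly}(d,n,1/\varepsilon)$ queries and operations, one can produce $n$ pairs whose joint law is within total variation distance $\varepsilon/4$ of $n$ independent ideal pairs.

*Proof.* Let $\alpha=\varepsilon/(Cnd)$. At a cost of $\alpha$, take $X$ exactly uniform and put $G=F^{-1}(X)$. With probability at least $1-3d\alpha$, we have $X\in(1-\alpha)K$ and every coordinate of $G$ satisfies $\Phi(G_i)\in[\alpha,1-\alpha]$.

On this event, each slice $\{x\in K:x_{<i}=X_{<i}\}$ contains a ball of radius $\alpha$ around $X$, within its affine hull. The number $\Phi(G_i)$ is the fraction of this slice on which $x_i\le X_i$. Sampling estimates it to accuracy $\alpha^3$, with failure probability $\alpha$, at polynomial cost.

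Since $\Phi^{-1}$ is $(C/\alpha)$-Lipschitz on $[\alpha/2,1-\alpha/2]$, we obtain $\widehat G$ with $|\widehat G-G|\le C\sqrt d\,\alpha^2$. The Gaussians $P_t(\widehat G,\cdot)$ and $P_t(G,\cdot)$ are then at distance at most $C\sqrt{d/t}\,\alpha^2$. The total error is $O(d\alpha)$ per pair. ∎

*Proof of Theorem 4.2.* Let $\mathrm{He}_a$ denote the orthonormal Hermite polynomials, and set
$$\widehat H=\sum_{|a|\le k}e^{-2t|a|}\Big(\frac1n\sum_{i=1}^nX_i\,\mathrm{He}_a(G_i')\Big)\mathrm{He}_a .$$
For ideal pairs, each average is an unbiased estimate of a Hermite coefficient of $P_tF$, with mean squared error at most $d^4/n$. Thus
$$\mathbb E\int|\widehat H-H|^2d\gamma\le d^4\big(e^{-4tk}+(d+1)^k/n\big).$$
Take $k=\lceil C\log(d/\varepsilon)/\delta\rceil$ and $n=(d+1)^{2k}$. Markov's inequality and Lemmas A.2 and A.3 complete the proof. ∎

## Appendix B. Intermezzo: Theory of Tame Markov Chains

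In this appendix and Appendix C.1, the numbers $t,r,\eta$ are those of Theorem 4.4. For a large constant $C_0$, set
$$\kappa=C_0r,\quad \ell=\log(d\kappa),\quad \beta=4\kappa/\eta,\quad \Lambda=\beta/\sqrt t,\quad m=\lceil100\Lambda^2(d+\kappa)\rceil,\quad s=t/m,$$
$$b_0=2+\lceil\log_2(3/t)\rceil,\qquad\Delta=4\kappa b_0^2,\qquad\theta=\tfrac12(1+e^{-2t})\le1-t/2 .$$
Let $k$ be the least positive integer satisfying
$$10\,\theta^{k-1}\big(\Delta+d\log(1/t)\big)\le1.\tag{3}$$
Then $k\le C\ell/t$. Finally, put $J=km$ and $\zeta=1/(160J\beta)$. Our chains will run for $J$ steps of duration $s$, and each step will be described to accuracy $\zeta$.

Call a quantity *polynomial* if it is at most $(d\kappa)^C$, with $C$ independent of $C_0$. The quantities $m,J,1/\eta,1/\zeta$ are polynomial. Since $d\le e^r$, we can fix $C_0$ so that $e^{\kappa-r}$ exceeds each of the finitely many polynomial quantities used below.

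For a measure $\nu$, let $\|\nu\|$ be its total variation norm, and let $\|\nu\|_\mu=\|d\nu/d\mu\|_{L^2(\mu)}$. For $h:\mathbb R^d\to[-1,1]$, write
$$h_i=P_{t+is}h,\qquad0\le i\le m .$$

### B.1 Two Consequences of Hypercontractivity

Let $V,V'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\rho\in(0,1)$. Nelson's theorem [21] states that, for $q\ge1$,
$$\big\|\mathbb E[f(V)\mid V']\big\|_q\le\|f(V)\|_{1+\rho^2(q-1)} .\tag{4}$$
We also apply it after translating and rescaling the two vectors.

**Lemma B.1 (Small sets).** If $\Pr(V\in S)\le e^{-\alpha^2}$ and $\alpha\ge2\omega>0$, then
$$\Pr\big\{\Pr(V\in S\mid V')>e^{-\omega^2}\big\}\le e^{-(\alpha-\omega)^2/\rho^2}.$$

*Proof.* Take $q=(\alpha-\omega)/(\omega\rho^2)\ge1$. Then $1+\rho^2(q-1)\le\alpha/\omega$. By (4), the $q$-norm of the conditional probability is at most $e^{-\alpha\omega}$. Markov's inequality gives the bound $e^{-q\omega(\alpha-\omega)}$. ∎

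**Lemma B.2 (Forgetting the initial law).** Let $\mu$ be a spherical Gaussian, and let $\Gamma_0$ be an OU kernel with stationary law $\mu$ and correlation at most $e^{-t}$. Let $\Gamma_1,\dots,\Gamma_j$ be sub-Markov kernels with $\Gamma_i\le e^a\Gamma_0$, where $a\ge0$. Every sub-probability measure $\nu$ satisfies
$$\|\nu\Gamma_1\cdots\Gamma_j\|_\mu\le e^{2a/t}\,\|\nu\|_\mu^{\theta^j}.$$

*Proof.* The density of $\nu\Gamma_1$ has $L^1(\mu)$ norm at most $1$. By (4), its $L^{1+e^{2t}}(\mu)$ norm is at most $e^a\|\nu\|_\mu$. Hölder's inequality gives $\|\nu\Gamma_1\|_\mu\le(e^a\|\nu\|_\mu)^\theta$. Iterate, and use $\sum_{i\ge1}\theta^i\le2/t$. ∎

### B.2 Tame Measures

> **Definition 2 (Tame Measure).** A measure is *tame* if it equals $\delta_{x_0}Q_1\cdots Q_j$, where $\delta_{x_0}$ is a point mass and $Q_i(x,dx')=q_i(x,x')P_s(x,dx')$ are sub-Markov kernels satisfying
> $$\prod_{i=a+1}^{b}q_i(x_{i-1},x_i)\le e^{\kappa(1+(b-a)/m)}\tag{5}$$
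> for all $0\le a<b\le j$ and all points $x_a,\dots,x_b$.

Appending copies of $P_s$ preserves (5).

Fix a tame measure $D$ with $j\ge1$, and append $m$ such steps. Let $\mathbb P$ be the resulting sub-probability measure on paths. Let $\mathbb W$ be the law of the OU chain started at $x_0$. Put $X=X_j$ and $Y=X_{j+m}$. Under $\mathbb P$, the pair $(X,Y)$ has law $D(dx)P_t(x,dy)$.

The next lemma shows that events that are rare under every Gaussian posterior remain rare under $\mathbb P$. The bound does not depend on the length of the chain.

**Lemma B.3 (Posterior comparison).** If $\mathbb W((X,y)\in S\mid Y=y)\le e^{-\Delta}$ for every $y$, then $\mathbb P((X,Y)\in S)\le2e^{-\kappa}$.

*Proof.* Let $L\ge1$ be minimal with $2^Lm\ge j+m$. Put $Z_l=X_{j+m-2^lm}$ for $0\le l<L$, and $Z_L=x_0$. Thus $Z_0=X$. Set $\omega_l^2=2^{l+2}\kappa$, and define $S_0=S$ and
$$S_{l+1}=\big\{(z,y):\ \mathbb W\big((Z_l,y)\in S_l\mid Z_{l+1}=z,\,Y=y\big)>e^{-\omega_l^2}\big\}.$$
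With $b_l=\max\{2,b_0-l\}$, we claim that
$$\mathbb W\big((Z_l,y)\in S_l\mid Y=y\big)\le e^{-b_l^2\omega_l^2}\qquad(0\le l<L).\tag{6}$$
For $l=0$ this is the hypothesis.

In an OU bridge of duration $T$, the covariance of one coordinate at distances $a\le a'$ from the right endpoint is $2\sinh(a)\sinh(T-a')/\sinh T$. The squared correlation is therefore at most $\sinh a/\sinh a'$. So, given $Y$ and for $l+1<L$, the pair $(Z_l,Z_{l+1})$ has squared correlation at most $1/(2\cosh(2^lt))$. Lemma B.1 bounds the left side of (6) at level $l+1$ by
$$\exp\big(-(b_l-1)^2\cosh(2^lt)\,\omega_{l+1}^2\big).$$
If $b_l>2$, then $b_{l+1}=b_l-1$. If $b_l=2$, then $2^lt\ge3$ and $\cosh(2^lt)\ge4$. In both cases (6) follows at level $l+1$.

Since $Z_L$ is deterministic, (6) at level $L-1$ shows that $(x_0,y)\notin S_L$ for every $y$. Hence, if $(X,Y)\in S$, there is an $l<L$ with $(Z_l,Y)\in S_l$ and $(Z_{l+1},Y)\notin S_{l+1}$.

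Given any value of $Z_{l+1}$, this event has $\mathbb W$-probability at most $e^{-\omega_l^2}$. It involves at most $2^{l+1}m$ further steps. By (5), its $\mathbb P$-measure is at most
$$e^{\kappa(1+2^{l+1})-\omega_l^2}\le e^{-2^l\kappa}.$$
Summing over $l$ proves the lemma. ∎

We now deduce that smoothed functions have small entropy under a tame measure.

**Lemma B.4 (Covering under a tame measure).** For every tame $D$ there is a set $\mathcal C(D)$ of functions $\mathbb R^d\to[-1,1]$, with $\log|\mathcal C(D)|\le e^{C(\Delta+\ell^2)/t}$, such that every $h:\mathbb R^d\to[-1,1]$ has some $h'\in\mathcal C(D)$ with
$$\int\max_{0\le i\le m}|h_i-h_i'|\,dD\le\zeta .$$

*Proof.* Let $\xi=\zeta/(6(m+1))$. It suffices to cover $\{P_tg:|g|\le1\}$ by balls of radius $3\xi$ in $L^1(D)$, with a bound of the stated form on their number. Indeed, each $h_i=P_t(P_{is}h)$ lies in this class. We can group the functions $h$ by a tuple of balls containing $h_0,\dots,h_m$, and keep one representative from each group. The cases $j=0$ and $D=0$ are immediate, so we exclude them.

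*Truncation.* Let $\mu$ be the law of $X$ under $\mathbb W$. Put $a=dD/d\mu$ and $\bar a(y)=\mathbb E_{\mathbb W}[a(X)\mid Y=y]>0$. By Markov's inequality, the set $S=\{(x,y):a(x)>e^\Delta\bar a(y)\}$ satisfies the hypothesis of Lemma B.3. Define
$$Ug(x)=\int\mathbf 1_{S^c}(x,y)\,g(y)\,P_t(x,dy).$$
This is a contraction from $L^2(DP_t)$ to $L^2(D)$. For $|g|\le1$,
$$\|P_tg-Ug\|_{L^1(D)}\le2e^{-\kappa}\le\xi .\tag{7}$$

*Singular values.* The adjoint is
$$U^*f(y)=\int\mathbf 1_{S^c}(x,y)\,f(x)\,\frac{a(x)}{\bar a(y)}\,\mathbb W(X\in dx\mid Y=y).$$
Thus $\Gamma=UU^*$ is a sub-Markov kernel with $\Gamma\le e^\Delta\Gamma_0$. Here $\Gamma_0$ draws $Y$ given $X$ and then redraws $X$ given $Y$, both under $\mathbb W$.

Under $\mathbb W$, the variance of $Y$ is at least that of $X$, so their correlation $\rho$ is at most $e^{-t}$. The kernel $\Gamma_0$ is an OU kernel for $\mu$ with correlation $\rho^2$. Summing its squared eigenvalues gives
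$$\int\|\Gamma_0(x,\cdot)\|_\mu^2\,d\mu(x)=(1-\rho^4)^{-d}\le t^{-d}.$$

Write $\Gamma^k(x,dx')=g_k(x,x')\mu(dx')$. Lemma B.2, Jensen's inequality and (3) give
$$\iint g_k^2\,d\mu\,d\mu\le e^{4\Delta/t}\big(e^{2\Delta}t^{-d}\big)^{\theta^{k-1}}\le e^{1+4\Delta/t}.$$
Self-adjointness on $L^2(D)$ means that $a(x)g_k(x,x')=a(x')g_k(x',x)$ almost everywhere. Therefore, by Cauchy–Schwarz, the Hilbert–Schmidt norm of $\Gamma^k$ on $L^2(D)$ satisfies
$$\|\Gamma^k\|_{\mathrm{HS}}^2=\iint g_k(x,x')g_k(x',x)\,d\mu\,d\mu\le e^{1+4\Delta/t}.$$
The left side equals $\sum_i\sigma_i^{4k}$, where $\sigma_i$ are the singular values of $U$. So the number $R$ of singular values above $\xi$ satisfies
$$R\le e^{1+4\Delta/t}\xi^{-4k}\le e^{C(\Delta+\ell^2)/t}.$$

*Covering.* For $|g|\le1$, the function $Ug$ is within $\xi$ of the unit ball of a fixed $R$-dimensional subspace of $L^2(D)$. That ball has a $\xi$-net of size at most $(3/\xi)^R$. Since $D$ has mass at most $1$, combining this net with (7) gives the required cover. ∎

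## Appendix C. Core Analysis of the Upper Bound

### C.1 Proof of the Inverse Theorem

**Step 1: a potential.** Define the convex increasing function
$$\chi(z)=\frac1{2\beta}\log\big(1+e^{\beta(z-\eta/2)}\big).$$
It satisfies $\chi(1)\le1$, $\chi(\eta)\ge\eta/4$ and $\chi(\eta/4)\le e^{-\kappa}$. Its logarithm is $\beta$-Lipschitz, because $\log(1+y)\ge y/(1+y)$. For $h:\mathbb R^d\to[-1,1]$, put
$$u_h=\max\Big\{1,\ \max_{0\le i\le m}e^{\kappa i/m}\chi(h_i)\Big\}\in[1,e^\kappa].$$
Then
$$|\log u_h-\log u_{h'}|\le\beta\max_i|h_i-h_i'| .\tag{8}$$
Differentiating the Gaussian kernel shows that each $h_i$ is $t^{-1/2}$-Lipschitz. Hence $\log u_h$ is $\Lambda$-Lipschitz.

Now fix $h$ with $\gamma\{h_m\ge\eta\}\ge e^{-r}$. Write $u=u_h$ and $A=\{u>1\}$. On $A$ we have
$$\max_ih_i>\eta/4,\qquad P_su\ge e^{-\kappa/m}u\ge u/2 .\tag{9}$$
The first claim follows from $\chi(\eta/4)\le e^{-\kappa}$. For the second, the maximum defining $u$ is attained at some $i\ge1$. Jensen's inequality then gives
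$$P_su\ge e^{\kappa(i-1)/m}P_s\big(\chi(h_{i-1})\big)\ge e^{\kappa(i-1)/m}\chi(h_i).$$

**Step 2: a chain that remains in $A$.** The Markov kernel
$$Q(x,dx')=\frac{u(x')\,P_s(x,dx')}{P_su(x)}$$
is reversible with respect to $d\pi=Z^{-1}u\,P_su\,d\gamma$, where $Z\ge1$ is the normalizing constant.

On $\{h_m\ge\eta\}$ we have $u\ge e^\kappa\eta/4>1$, so (9) gives $Z\ge e^{2\kappa-r}\eta^2/32$. Outside $A$ we have $uP_su\le e^\kappa$. Therefore
$$\pi(A^c)\le32\eta^{-2}e^{r-\kappa}.$$

Two consecutive states of the stationary $Q$-chain have density $u(x)u(x')/Z\le e^{2\kappa}$ relative to a stationary OU pair $(V,V')$. Markov's inequality applied to $e^{|V|^2/4}$ gives $\Pr(|V|^2>2d+12\kappa)\le e^{-3\kappa}$.

Moreover, $V-V'$ is a centered spherical Gaussian with coordinate variance at most $2/m$. The event $u(V')>2u(V)$ forces $|V-V'|>\log2/\Lambda$. By the choice of $m$, this event also has probability at most $e^{-3\kappa}$.

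Since $J/\eta^2$ is polynomial, a union bound shows that the stationary $Q$-chain satisfies all of the following with probability at least $7/8$:

- $|X_0|^2\le2d+12\kappa$;
- $X_0,\dots,X_J\in A$;
- $u(X_j)\le2u(X_{j-1})$ for $1\le j\le J$.

Hence there is a deterministic starting point $x_*$ from which these properties hold with probability at least $7/8$.

**Step 3: a stable version of the chain.** For $v,v':\mathbb R^d\to[1,e^\kappa]$, let $w(x,x')=\min\{2,v'(x')/v(x)\}$. Define the sub-Markov kernel
$$Q[v,v'](x,dx')=\frac{w(x,x')\,P_s(x,dx')}{\max\big\{e^{-\kappa/m},\ \int w(x,y)P_s(x,dy)\big\}} .$$
It is at most $4P_s$, and its density relative to $P_s$ is at most $e^{\kappa/m}v'(x')/v(x)$. These ratios telescope along a path. Thus the kernels $Q[v_{j-1},v_j]$ satisfy (5) for *every* sequence $v_0,v_1,\dots$, however poorly it approximates $u$.

Put $Q^\star=Q[u,u]$. By (9), $Q^\star\ge Q$ on transitions with $x\in A$ and $u(x')\le2u(x)$. Consequently $\delta_{x_*}(Q^\star)^J(A)\ge7/8$.

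The map $\nu\mapsto\nu/\max\{e^{-\kappa/m},\|\nu\|\}$ is $4$-Lipschitz, and $z\mapsto\min\{2,e^z\}$ is $2$-Lipschitz. It follows that
$$\|Q[v,v'](x,\cdot)-Q^\star(x,\cdot)\|\le8\,|\log(v/u)|(x)+8\,P_s|\log(v'/u)|(x).\tag{10}$$
Similarly, using $\|P_s(x,\cdot)-P_s(y,\cdot)\|\le|x-y|/\sqrt s$,
$$\|Q^\star(x,\cdot)-Q^\star(y,\cdot)\|\le8(\Lambda+s^{-1/2})|x-y| .$$
Fix, independently of $h$, a net in the ball $\{|x|^2\le2d+12\kappa\}$ with mesh $1/(64(\Lambda+s^{-1/2}))$ and at most $e^{Cd\ell}$ points. Some net point $x_0$ satisfies
$$\delta_{x_0}(Q^\star)^J(A)\ge3/4 .\tag{11}$$

**Step 4: short descriptions.** For each tame $D$, fix a cover $\mathcal C(D)$ from Lemma B.4. A *description* is a sequence $(x_0;h^0,\dots,h^J)$ in which $x_0$ is a net point, $D_0=\delta_{x_0}$, $h^0\in\mathcal C(D_0)$, and, recursively,
$$h^j\in\mathcal C(D_{j-1}P_s),\qquad Q_j=Q[u_{h^{j-1}},u_{h^j}],\qquad D_j=D_{j-1}Q_j .$$
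All measures appearing here are tame by Step 3. The set of descriptions does not depend on $h$. The logarithm of its size is at most
$$Cd\ell+(J+1)e^{C(\Delta+\ell^2)/t}.$$
Since $\Delta\le Cr\log^2(1/t)$ and $\ell^2\le C(\log^2d+r)$, this has the form required in Theorem 4.4.

For our function $h$, take $x_0$ from (11), and choose each $h^j$ to approximate $h$ as in Lemma B.4. Since $D_j\le4D_{j-1}P_s$ for $j\ge1$, we obtain
$$\int\max_i|h_i-h_i^j|\,dD_j\le4\zeta\qquad(0\le j\le J).\tag{12}$$
By (8), (10) and (12), $\|D_{j-1}(Q_j-Q^\star)\|\le8\beta(4\zeta+\zeta)$. Sub-Markov kernels contract total variation, and
$$D_J-\delta_{x_0}(Q^\star)^J=\sum_{j=1}^JD_{j-1}(Q_j-Q^\star)(Q^\star)^{J-j}.$$
The total error is therefore at most $40J\beta\zeta=1/4$. With (11), this gives
$$D_J(A)\ge1/2 .\tag{13}$$

**Step 5: the tests.** In any description, each block of $m$ kernels is at most $e^{2\kappa}P_t$. Mehler's formula gives $\|P_t(x_0,\cdot)\|_\gamma^2\le t^{-d}e^{|x_0|^2}$. Hence $\log\|D_m\|_\gamma\le10(\Delta+d\log(1/t))$. Applying Lemma B.2 to the remaining $k-1$ blocks and using (3), we get
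$$\|D_J\|_\gamma\le e^{1+4\kappa/t}.$$

Let $E_i$ be the set of $x$ for which $i$ is the least index maximizing $h_i^J(x)$ and this maximum is nonnegative. Define
$$\psi_0=\sum_{i=0}^mP_{t+is}\Big(\mathbf 1_{E_i}\frac{dD_J}{d\gamma}\Big),\qquad M=\frac{32(m+1)^2e^{2+8\kappa/t}}\eta,\qquad\psi=\min\{\psi_0,M\}.$$
Let $\mathcal T$ consist of these functions $\psi$, one for each description. We have $M\le e^{Cr/t}$ and
$$\int(\psi_0-\psi)\,d\gamma\le\|\psi_0\|_{L^2(\gamma)}^2/M\le\eta/32 .$$

For the description chosen in Step 4, self-adjointness of the OU semigroup and two applications of (12) give
$$\int h\psi_0\,d\gamma=\sum_i\int_{E_i}h_i\,dD_J\ge\int\big(\max_ih_i^J\big)_+dD_J-4\zeta\ge\int\big(\max_ih_i\big)_+dD_J-8\zeta .$$
By (9) and (13), the last expression is at least $\eta/8-8\zeta\ge\eta/16$. Thus $\int h\psi\,d\gamma\ge\eta/32$, which proves Theorem 4.4. ∎

### C.2 Proof of the Upper Bound in Theorem 4.1

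If $\varepsilon\ge1/d$, apply Theorem 4.2 with accuracy $1/d$. Otherwise, take $\mathcal T$ from Theorem 4.4 with $t=\delta/16$ and $r=\log(8d/\varepsilon)\le3\log(1/\varepsilon)$.

Let $f=P_tF/d^2$. Its coordinates take values in $[-1,1]$, and $H=d^2P_{2t}f$. For ideal pairs, the vector $(nd^2)^{-1}\sum_iX_i\psi(G_i')$ has mean $\int f\psi\,d\gamma$. By Hoeffding's inequality, with
$$n=\big\lceil e^{Cr/t}\eta^{-2}\log(8d|\mathcal T|/\varepsilon)\big\rceil$$
all coordinates of all these estimates are accurate to $\eta/64$, with probability at least $1-\varepsilon/4$.

Choose any $\widehat f:\mathbb R^d\to[-1,1]^d$ whose integrals against $\mathcal T$ match the estimates to this accuracy, taking $\widehat f=0$ if none exists. Set $\widehat H=d^2P_{2t}\widehat f$.

On the good event, $f$ itself is a feasible choice. Each of the $2d$ functions $h=\pm(f_j-\widehat f_j)/2$ then satisfies $\int h\psi\,d\gamma\le\eta/64$ for all $\psi\in\mathcal T$. Theorem 4.4 gives $\gamma\{P_{2t}h\ge\eta\}<e^{-r}$. So, outside a set of Gaussian measure at most $2de^{-r}=\varepsilon/4$,
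$$|\widehat H-H|\le2\eta\,d^{5/2}\le\delta^2/32 .$$
Lemma A.2 bounds the error by $\varepsilon/4$. Rounding, simulation of the pairs and failure of the estimates each add at most $\varepsilon/4$ in expectation.

By Lemma A.3, the number of queries is $\mathrm{poly}(d,n,1/\varepsilon)$, which has the form (1). Solving (1) for $\varepsilon$ gives the stated rate, after adjusting the constants. ∎

### C.3 Proof of Corollary 4.5

Run Algorithm 1 on $K=\phi(\Omega^\star)$ and apply $\phi^{-1}$ to its output. Let $j_{\min}$ and $j_{\max}$ be the extreme values of $|\det D\phi|$ on $\Omega^\star$. A sub-probability density on $K$ bounded by $e^{\delta d}/\mathrm{Vol}(K)$ pulls back to one on $\Omega^\star$ bounded by $e^{\delta d}j_{\max}/\mathrm{Vol}(K)$. Since $\mathrm{Vol}(K)\ge j_{\min}\mathrm{Vol}(\Omega^\star)$, this is at most $e^{2\delta d}/\mathrm{Vol}(\Omega^\star)$. ∎

## Appendix D. Deriving the Lower Bound on Invalid Mass

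*Proof of Theorem 4.3.* We construct bodies between $B/d$ and $B$. Dilating by $d$ places them in $\mathcal K_d$.

Write $\bar\Phi=1-\Phi$, and set
$$b^2=8\log(4N),\qquad M=\big\lfloor1/(100\bar\Phi(b))\big\rfloor,\qquad\lambda=e^{-4\delta}.$$
Since $\bar\Phi(b)\le1/256$, we have $M\bar\Phi(b)\ge1/200$. For independent $a_1,\dots,a_M\sim\gamma$, define
$$L_i=\big\{x:\langle a_i,x\rangle>\max\{b,|a_i|/d\}\big\},\qquad K=B\setminus\bigcup_iL_i,\qquad K_i=B\setminus\bigcup_{j\ne i}L_j .$$
The sets $K$ and $K_i$ are convex bodies containing $B/d$.

Run the learner on all these bodies with the same internal randomness. Let $p$ and $p_i$ be its outputs on $K$ and $K_i$. The entire run on $K_i$ is independent of $a_i$.

**Much of the generated mass lies away from the queries.** Call $x\in K_i$ *exposed* if $|x|\ge\lambda$ and $\langle x/|x|,y\rangle\le1/4$ for every query $y\in B$ in the run on $K_i$. By the standard spherical cap bound, the unexposed points of $K_i$ have volume at most $(e^{-4\delta d}+Ne^{-d/32})\mathrm{Vol}(B)$.

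Each point of $B$ lies outside $K_i$ with probability at most $1/100$. Thus $\mathrm{Vol}(K_i)\ge\mathrm{Vol}(B)/2$ with probability at least $49/50$. On this event,
$$p_i(\text{exposed})\ge1-\mathrm{err}_\delta(p_i,K_i)-2e^{\delta d}\big(e^{-4\delta d}+Ne^{-d/32}\big)\ge\tfrac45-\mathrm{err}_\delta(p_i,K_i).$$
Here we used $1\le\delta d\le d/100$, $N\le e^{d/100}$ and $d\ge C$. It follows that $\mathbb E\,p_i(\text{exposed})\ge1/2$.

**An exposed point can be removed without detection.** Fix the run on $K_i$ and an exposed point $x$. Let $g=\langle a_i,x/|x|\rangle$. With probability at least $\bar\Phi(b/\lambda)/2$, we have $b/\lambda<g\le2b$.

Condition on such a value of $g$. For each query $y\in B$, the variable $\langle a_i,y\rangle$ is Gaussian with mean at most $b/2$ and variance at most $1$. It exceeds $b$ with probability at most $e^{-b^2/8}=1/(4N)$. Also, $|a_i|>bd$ has conditional probability at most $(4b^2+d)/(bd)^2\le1/4$.

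Therefore, with probability at least $\bar\Phi(b/\lambda)/4$, the halfspace $L_i$ contains $x$ and contains none of the queries in $B$. In that case the runs on $K$ and $K_i$ coincide, so $p=p_i$. Integrating over $x$ gives
$$\mathbb E\,p(K_i\cap L_i)\ge\bar\Phi(b/\lambda)/8 .$$

**Summing over the halfspaces.** The sets $K_i\cap L_i$ are disjoint and lie outside $K$. Using $\Phi'(z)/(2z)\le\bar\Phi(z)\le\Phi'(z)/z$ for $z\ge1$, we obtain
$$\mathbb E\,p(\mathbb R^d\setminus K)\ge\frac{M\bar\Phi(b/\lambda)}8\ge c\,e^{-b^2(\lambda^{-2}-1)/2}=c\,(4N)^{-4(e^{8\delta}-1)}\ge c'N^{-36\delta},$$
because $e^{8\delta}-1\le9\delta$. Some realization of $K$ satisfies this bound, which proves Theorem 4.3.

Since $\mathrm{err}_\delta(p,K)\ge p(\mathbb R^d\setminus K)$, the lower bound in Theorem 4.1 follows. ∎
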